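# Multi–Instantons in Matrix Models, Uniformly in the Instanton Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the multi–instanton formula of Mariño, Schiappa and Weiss in a form which is uniform in the instanton number. We consider $\beta$–ensembles with fixed $\beta>0$ and holomorphic potential, integrated along disjoint contours of steepest–descent type. The background is off–critical. It may have any number of filled cuts, and any number of empty cuts at nondegenerate, possibly complex, saddles. After one exact Gaussian partition function is removed for each cut, the free energy has an expansion in $g_s$ whose coefficients are holomorphic across zero filling. The remainder at order $p$ is at most $C^{p+1}p!\,g_s^p$, with a single constant $C$ for all instanton numbers between zero and a small multiple of $1/g_s$. Optimal truncation therefore determines each of these amplitudes with exponentially small relative error. As applications, we determine the range of validity of the two–loop formula and, for $\beta=2$, the large–genus behavior of multi–cut free energies with a small cut.

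## 1. Introduction

Nonperturbative effects in matrix models come from eigenvalues which leave the support of the equilibrium measure and sit at another saddle of the effective potential. A configuration with $\ell$ such eigenvalues can be viewed as an $\ell$–instanton of a one–cut model. It can also be viewed as a two–cut configuration with 't Hooft parameters $t_1=g_s(N-\ell)$ and $t_2=g_s\ell$. The first description suits fixed $\ell$, and the second suits $\ell$ of order $N$.

Mariño, Schiappa and Weiss [1] obtained the first description as a limit of the second. The two–cut free energies are singular at $t_2=0$. They proposed to subtract the Gaussian free energies, which leaves regular functions $\widehat F_h$, and to restore the Gaussian integral exactly. With $\partial=\partial_{t_1}-\partial_{t_2}$, $\widehat A=\partial\widehat F_0$ and $\hat q=\exp(\partial^2\widehat F_0)$ evaluated at $t_2=0$, their formula is

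$$
\frac{Z(N-\ell,\ell)}{Z(N,0)}=\frac{g_s^{\ell^2/2}}{(2\pi)^{\ell/2}}\,G_2(\ell+1)\,\hat q^{\,\ell^2/2}e^{-\ell\widehat A/g_s}\Big\{1-g_s\Big(\ell\,\partial\widehat F_1+\frac{\ell^3}{6}\partial^3\widehat F_0\Big)+O(g_s^2)\Big\},\tag{1.1}
$$

where $G_2$ is the Barnes function. This is a formal expansion at fixed $\ell$, which they tested in the cubic model and in two–dimensional gravity. Its leading term was extended to several species of instantons in [2].

Rigorous results are available at both ends of the range of $\ell$. The birth of a cut [3] with finitely many eigenvalues in a real well was analyzed for $\beta=2$ in [4, 5]. Bertola, Lee and Mo [6] reached $\ell=O(N^{1-\alpha})$, $\alpha>0$, for a suitably tuned real potential. They obtain leading asymptotics, with errors that deteriorate as $\alpha\to0$. At the other end, Borot and Guionnet [7] proved the all–order expansion for real potentials and any $\beta$, near a configuration in which every filling fraction is positive. Guionnet, Kozlowski and Little [8] treated complex potentials with one cut and even $\beta$. The regularity of each $\widehat F_h$ is known as the conifold gap. It has been proved genus by genus within topological recursion, for the Weierstrass curve in [9] and for one–node degenerations of toric mirror curves in [10]. None of these results controls the matrix integral to all orders as $\ell$ ranges from $0$ to a fraction of $N$.

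In this paper we obtain this control for every $\beta>0$, under the regularity and contour assumptions of section 2.1. Theorem 1 shows that the prescription of [1] gives an asymptotic expansion of the convergent integral, with one factorial error bound for all $0\le\ell\le\epsilon/g_s$, where $\epsilon>0$ is a small constant. The saddles may be maxima of the effective potential, or complex points, so the integrand need not be positive.

The proof starts with a change of variables to the Gaussian model, an idea due to Shcherbina [11] (see also [12, 13]). We compare the complex measure with its absolute value, as in [8], and we use loop equations with an interpolated pair interaction, as in [7, 14]. There are two further ingredients. The first is that the change of variables depends holomorphically on the 't Hooft parameters even when a cut closes. The second is an estimate, in shrinking norms of Ovsyannikov type, which allows us to iterate the loop equations of order $1/g_s$ times without ever dividing by the size of a cut.

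Section 2 defines the integrals and states the main theorem. Section 3 reduces it to a Gaussian expectation value, which is expanded in section 4. Section 5 derives the multi–instanton formulae and gives examples. We close with some open problems, and an appendix contains the concentration estimates.

## 2. Multi–Cut Integrals with Empty Cuts: General Aspects

We write $g=g_s$ and $b=\beta/2$ throughout.

### 2.1 Backgrounds and Contours

Let $V$ be holomorphic near the contours introduced below. Let $\Sigma_1,\dots,\Sigma_s$ be disjoint compact sets, let $\mu^*$ be a nonnegative measure on their union, and put $t_a^*=\mu^*(\Sigma_a)$. The spectral curve and the real effective potential are

$$
y(z)=V'(z)-2\int\frac{d\mu^*(w)}{z-w},\qquad U(z)=\operatorname{Re}V(z)-2\int\log|z-w|\,d\mu^*(w).
$$

We call this background *regular* if each $\Sigma_a$ is of one of the following two kinds.

- A *filled cut* is a smooth simple arc on which $\mu^*$ has a continuous density, with $t_a^*>0$. The boundary values satisfy $y_+=-y_-$. The function $y^2$ extends holomorphically near $\Sigma_a$, with simple zeros at the two endpoints and no other zero on $\Sigma_a$.
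- An *empty cut* is a single point, with $t_a^*=0$, at which $y$ has a simple zero.

In both cases $U$ takes a constant value $U_a$ on $\Sigma_a$. These values need not be equal.

Let $\sigma_\tau=\frac1{2\pi}\sqrt{4\tau-x^2}\,dx$ be the semicircle measure of mass $\tau$, with resolvent $G_\tau(z)=\frac12(z-\sqrt{z^2-4\tau})$. Set $I_a=[-2\sqrt{t_a^*},2\sqrt{t_a^*}]$, which is a point for an empty cut. There is a univalent map $\phi_a^*$ near $I_a$ which sends $I_a$ to $\Sigma_a$, pushes $\sigma_{t_a^*}$ to $\mu^*|_{\Sigma_a}$, and satisfies

$$
y(\phi_a^*(x))\,(\phi_a^*)'(x)=\sqrt{x^2-4t_a^*}.\tag{2.1}
$$

For an empty cut this is the Morse lemma. For a filled cut we have $d\mu^*=y_+dz/2\pi i$, and we define $\phi_a^*$ by equating the two distribution functions. At interior points these functions are holomorphic local coordinates. At each endpoint, the $2/3$ powers of the masses measured from that endpoint are local coordinates. Thus $\phi_a^*$ extends univalently, and (2.1) follows by continuation from $I_a$.

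The contours $\mathcal C_a$ are disjoint smooth simple curves, with proper regular parametrizations $\gamma_a$ on closed, possibly infinite, intervals. We assume:

- **(C1)** $\gamma_a=\phi_a^*$ on a real neighborhood of $I_a$. In other words, $\mathcal C_a$ leaves $\Sigma_a$ along the steepest–descent path of the integrand.
- **(C2)** $U>U_a$ on $\mathcal C_a\setminus\Sigma_a$.
- **(C3)** If $\mathcal C_a$ is unbounded, then $\operatorname{Re}V(z)/\log|z|\to+\infty$ along it, and $\int_{\mathcal C_a}(1+|z|)^{-m}|dz|<\infty$ for some $m$.

By (2.1), the images under $\phi_a^*$ of slight enlargements of the $I_a$ always satisfy these conditions.

We regard the parameter $x$ as a point of a disjoint union with $s$ components. For $x$ in component $a$ and $x'$ in component $a'$, choose a continuous symmetric branch of

$$
L^\gamma(x,x')=\log\frac{\gamma_a(x)-\gamma_a(x')}{x-x'}\quad(a=a'),\qquad L^\gamma(x,x')=\log\big(\gamma_{a'}(x')-\gamma_a(x)\big)\quad(a<a').\tag{2.2}
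$$

The partition function with $N_a$ eigenvalues on $\mathcal C_a$ is

$$
Z(N_1,\dots,N_s)=\frac1{N_1!\cdots N_s!}\int\prod_j\frac{d\lambda_j}{2\pi}\,\Delta^{2b}(\lambda)\,e^{-\frac bg\sum_jV(\lambda_j)}.\tag{2.3}
$$

Here $\lambda_j=\gamma(x_j)$, and $\Delta^{2b}$ means $\exp\big(2b\sum_{i<j}L^\gamma(x_i,x_j)\big)$ times the product of $|x_i-x_j|^{2b}$ over pairs in the same component. For $\beta=2$ this is the squared Vandermonde determinant, and (2.3) is the integral considered in [1]. For the Gaussian potential on the real line, Mehta's integral gives

$$
Z_n^{\rm G}=(2\pi)^{-n/2}\Big(\frac gb\Big)^{\frac{n+bn(n-1)}2}\prod_{j=1}^n\frac{\Gamma(jb)}{\Gamma(b)}.\tag{2.4}
$$

At $\beta=2$ this equals $g^{n^2/2}(2\pi)^{-n/2}G_2(n+1)$.

### 2.2 The Uniform Expansion

**Theorem 1.** *Fix $\beta>0$, a regular background, and contours as above satisfying* (C1)–(C3). *There are constants $\epsilon,g_0,C>0$ and bounded holomorphic functions $\mathcal F_k$, $k\ge-2$, on the polydisc*

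$$
\mathbb D=\{t\in\mathbb C^s:\ \max_a|t_a-t_a^*|<\epsilon\},
$$

*with $|\mathcal F_k|\le C^{k+1}k!$ for $k\ge0$, such that the following holds. For all $0<g\le g_0$, all integers $N_a\ge0$ with $t=(gN_1,\dots,gN_s)\in\mathbb D$, and all integers $p\ge0$,*

$$
Z(N_1,\dots,N_s)=\prod_{a=1}^sZ^{\rm G}_{N_a}\cdot\exp\Big(\sum_{k=-2}^{p-1}g^k\mathcal F_k(t)+\mathcal E_p\Big),\qquad|\mathcal E_p|\le C^{p+1}p!\,g^p.\tag{2.5}
$$

*If $\beta=2$, then $\mathcal F_k=0$ for odd $k$.*

In particular, none of these integrals vanishes. The choice $p=\lfloor1/(Cg)\rfloor$ gives $\mathcal E_p=O(e^{-c/g})$ for some $c>0$. For an empty cut, $N_a$ may be any integer in $[0,\epsilon/g)$.

In the proof, $C$ and $c$ denote positive constants which do not depend on $g$, on $t$, or on any order of expansion. We decrease $\epsilon$ and $g_0$ finitely many times.

## 3. Reduction to the Gaussian Model

### 3.1 The Linearized Saddle–Point Equation

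Choose open ellipses $D_a\supset I_a$, symmetric under conjugation. We take them so small that the $\phi_a^*$ are univalent near $\overline D_a$, have disjoint images inside the domain of $V$, and agree with $\gamma_a$ on $D_a\cap\mathbb R$. Let $D$ be their disjoint union. Let $\mathcal A$ be the Banach space of functions holomorphic in $D$ and continuous on $\overline D$.

The functions $e_z(x)=(z-x)^{-1}$, with $|z|$ large and supported on one component, span a dense subspace of $\mathcal A$. For a functional $Y=(Y_a)$ we write $\widehat Y_a(z)=Y_a(e_z)$. We put $\sigma_t=(\sigma_{t_a})$. The formula $\sigma_\tau(f)=\oint fG_\tau\,dz/2\pi i$ extends $\sigma_t$ holomorphically to complex $t$ near $t^*$.

Let $L^*$ be the kernel (2.2) of $\phi^*$. For a symmetric holomorphic kernel $\Lambda$, set

$$
\Lambda^{\rm d}(x)=\Lambda(x,x),\qquad\Lambda^{\rm re}(x,x')=\tfrac12\big(\Lambda(x,x')+\overline{\Lambda(\bar x,\bar x')}\big).
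$$

We shall interpolate along the compact family

$$
\mathcal L^*=\{\theta L^*,\ \theta(L^*)^{\rm re}:\ 0\le\theta\le1\}.
$$

For $\Lambda\in\mathcal L^*$ and real arguments,

$$
\delta_{aa'}\log|x-x'|+\operatorname{Re}\Lambda=(1-\theta)\,\delta_{aa'}\log|x-x'|+\theta\log|\phi^*(x)-\phi^*(x')|.\tag{3.1}
$$

The logarithmic energy is strictly positive on nonzero differences of compactly supported measures of equal mass and finite energy [15, Lemma I.1.8]. Hence (3.1) is strictly negative definite on real measures of finite energy with zero mass in each component.

The linearized saddle–point operator is

$$
(\mathcal KY)_a(z)=\sqrt{z^2-4t_a}\;\widehat Y_a(z)-2\sigma_{t_a}(e_zf_Y'),\qquad f_Y(x)=Y(\Lambda(x,\cdot)).\tag{3.2}
$$

**Lemma 2.** *Let $t=t^*$ and $\Lambda\in\mathcal L^*$. If $Y$ is a continuous functional on $\mathcal A$ with $Y_a(1)=0$ for all $a$, and $\mathcal KY=0$, then $Y=0$.*

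*Proof.* On an empty cut the equation reads $z\widehat Y_a=0$, so $Y_a=0$.

On a filled cut the equation continues $\widehat Y_a$ to $\mathbb C\setminus I_a$. Near $I_a$, the function $\sigma_{t_a^*}(e_zf_Y')-f_Y'(z)G_{t_a^*}(z)$ is holomorphic. Therefore

$$
\widehat Y_a(z)=-f_Y'(z)+\frac{H(z)}{\sqrt{z^2-4t_a^*}}
$$

with $H$ holomorphic near $I_a$. It follows that $Y_a$ is a complex measure on $I_a$ with at most inverse square–root singularities, and that $\widehat Y_{a,+}+\widehat Y_{a,-}=-2f_Y'$. So $\int\log|x-x'|\,dY_a(x')+f_Y(x)$ is constant on $I_a$.

Integrate this against the conjugate measure $\overline Y_a$, sum over $a$, and take the real part. Since $\Lambda$ is symmetric, the values of the quadratic form (3.1) on $\operatorname{Re}Y$ and $\operatorname{Im}Y$ add up to zero. Hence $Y=0$. ∎

### 3.2 Filling the Empty Cuts

**Lemma 3.** *For complex $t$ near $t^*$ there is $\phi^t\in\mathcal A$, holomorphic in $t$ and equal to $\phi^*$ at $t^*$, such that*

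$$
V(\phi^t(x))-\frac{x^2}2-2\sigma_t\big(L^t(x,\cdot)\big)\tag{3.3}
$$

*is constant on each $D_a$. Here $L^t$ is the kernel* (2.2) *of $\phi^t$.*

*Proof.* The second argument of the kernel stays in a fixed compact subset of $D$. By Cauchy's estimates, (3.3) therefore defines a holomorphic map from a neighborhood of $(\phi^*,t^*)$ in $\mathcal A\times\mathbb C^s$ to $\mathcal A/\mathbb C^s$. At $(\phi^*,t^*)$ the $x$–derivative of (3.3) is $y(\phi^*)(\phi^*)'+2G_{t_a^*}-x$, which vanishes by (2.1).

Consider a variation $\delta\phi=(\phi^*)'\psi$. Then

$$
\delta L=\psi(x)\,\partial_xL^*+\psi(x')\,\partial_{x'}L^*+\delta_{aa'}\frac{\psi(x)-\psi(x')}{x-x'}.
$$

Using the equation at $t^*$, we find that the variation of (3.3) is

$$
\Xi\psi=\Xi_0\psi-2\int\partial_{x'}L^*(x,x')\,\psi(x')\,d\sigma_{t^*}(x'),\qquad
\Xi_0\psi=x\psi-2\int\frac{\psi(x)-\psi(x')}{x-x'}\,d\sigma_{t_a^*}(x').
$$

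One has $\Xi_0e_z=\sqrt{z^2-4t_a^*}\,e_z-1$. Let $\alpha_a$ be the arcsine law on $I_a$, which is $\delta_0$ for an empty cut. The bounded operator

$$
f\mapsto\int\frac{f(x)-f(x')}{x-x'}\,d\alpha_a(x')
$$

kills constants and sends $e_z$ to $e_z/\sqrt{z^2-4t_a^*}$. By density, it inverts $\Xi_0:\mathcal A\to\mathcal A/\mathbb C^s$.

The difference $\Xi-\Xi_0$ is compact, because $L^*$ is holomorphic beyond $\overline D$. Thus $\Xi$ is Fredholm of index zero. For a functional $Y$ on $\mathcal A/\mathbb C^s$ we have $Y(\Xi e_z)=\mathcal KY(z)$, with $\Lambda=L^*$. By Lemma 2 the cokernel of $\Xi$ vanishes. So $\Xi$ is invertible, and the holomorphic implicit function theorem applies. ∎

### 3.3 Factorization of the Partition Function

Fix intervals $J_a=[-r_a,r_a]\subset D_a$ with $r_a>2\sqrt{t_a^*}$. Fix also symmetric open ellipses $D_a'$ with $J_a\subset D_a'\Subset D_a$. For $t$ near $t^*$, the kernel $L^t$ is holomorphic on $D'\times D'$ and uniformly close to $L^*$ there.

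Now let $t_a=gN_a$. Choose a smooth cutoff $\chi$, supported in $D'\cap\mathbb R$ and equal to one on $J=\bigsqcup J_a$. Deform the contours through

$$
\gamma+\vartheta\chi\,(\phi^t-\phi^*),\qquad0\le\vartheta\le1.
$$

For small $\epsilon$ they remain disjoint, simple and regular. If $\Omega$ is the pulled–back integrand, its $\vartheta$–derivative is the divergence $\sum_j\partial_{x_j}\big(\Omega\,\dot\gamma(x_j)/\gamma'(x_j)\big)$. This integrates to zero, since $\dot\gamma$ has compact support and $|x_i-x_j|^{2b}$ is absolutely continuous. Hence $Z$ is unchanged. We call the final parametrization $\gamma^t$.

By appendix A.2, configurations with some $x_j\notin J$ carry a fraction $O(e^{-c/g})$ of the integral of $|\Omega|$. On the remaining configurations $\gamma^t=\phi^t$. Put

$$
\mu=g\sum_j\delta_{x_j},\qquad Y=\mu-\sigma_t,
$$

so that $Y$ has zero mass in each component. The ratio of $\Omega$ to the product of the $s$ Gaussian integrands is

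$$
\exp\Big(\frac b{g^2}(\mu\otimes\mu)(L^t)-\frac b{g^2}\,\mu\big(V\circ\phi^t-\tfrac12x^2\big)+\frac{1-b}g\,\mu\big((L^t)^{\rm d}\big)\Big).
$$

By Lemma 3, the terms of order $g^{-2}$ which are linear in $Y$ cancel. Define

$$
\mathcal F_{-2}=b\,(\sigma_t\otimes\sigma_t)(L^t)-b\,\sigma_t\big(V\circ\phi^t-\tfrac12x^2\big),\qquad\mathcal F_{-1}=(1-b)\,\sigma_t\big((L^t)^{\rm d}\big).\tag{3.4}
$$

Both are holomorphic in $t$. Let $\mathbb E$ be the expectation in the product of the $s$ Gaussian ensembles, and let $\mathbf 1_J$ be the indicator that all $x_j\in J$. Set

$$
S_\Lambda=\frac b{g^2}(Y\otimes Y)(\Lambda)+\frac{1-b}g\,Y(\Lambda^{\rm d}),\qquad R(\Lambda)=\mathbb E\big[\mathbf 1_Je^{S_\Lambda}\big].
$$

Since $|e^{S_\Lambda}|=e^{S_{\Lambda^{\rm re}}}$, we have shown that

$$
Z=\prod_aZ^{\rm G}_{N_a}\cdot e^{g^{-2}\mathcal F_{-2}+g^{-1}\mathcal F_{-1}}\Big[R(L^t)+O(e^{-c/g})\,R\big((L^t)^{\rm re}\big)\Big].\tag{3.5}
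$$

Appendix A.2, applied to each Gaussian ensemble, also gives $R(0)=1-O(e^{-c/g})$.

## 4. Solving the Loop Equations

### 4.1 Norms

On component $a$ we use the variable $u$ defined by $z=\frac{r_a}2(u+u^{-1})$, $|u|<1$. This variable is attached to the fixed interval $J_a$, so it does not degenerate when the cut closes. Fix $\rho_0<\rho_1<\rho_2<\rho_3<1$ such that the ellipse $|u|=\rho_0$ lies in $D_a'$ for every $a$.

For $\rho\in[\rho_1,\rho_2]$, let $\mathcal W_\rho$ be the space of tuples $\widehat Y_a=\sum_{m\ge1}c_{a,m}u^m$, with norm

$$
\|Y\|_\rho=\sum_{a,m}|c_{a,m}|\rho^m.
$$

Let $\mathcal W_\rho^0$ be the subspace where all $c_{a,1}$ vanish. Tensor powers carry the corresponding weighted $\ell^1$ norm. An operator acting on one or two slots of a tensor then has a norm which does not depend on the number of slots.

Let $\mathsf T_m,\mathsf U_m$ be the Chebyshev polynomials in $x/r_a$. Since $e_z=\frac2{r_a}\sum_{m\ge0}u^{m+1}\mathsf U_m$, we identify $\widehat Y$ with the functional given by $Y_a(\mathsf U_m)=r_ac_{a,m+1}/2$. The subspace $\mathcal W_\rho^0$ corresponds to zero masses.

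The identity $2\mathsf T_k\mathsf U_m=\mathsf U_{m+k}+\mathsf U_{m-k}$, where $\mathsf U_{-1}=0$ and $\mathsf U_{-m-2}=-\mathsf U_m$, gives $\|\mathsf T_kY\|_\rho\le2\rho^{-k}\|Y\|_\rho$. If $f$ is bounded and holomorphic on $D'$, the Chebyshev coefficients of $f$ and $f'$ are $O(\rho_0^k\|f\|_\infty)$. Therefore

$$
|Y(f)|+\|fY\|_\rho+\|f'Y\|_\rho\le C\|f\|_\infty\|Y\|_\rho.\tag{4.1}
$$

**Lemma 4.** *Give symmetric kernels the supremum norm on $D'\times D'$. For $(t,\Lambda)$ in a complex neighborhood of $\{t^*\}\times\mathcal L^*$, the operator $\mathcal K:\mathcal W_\rho^0\to\mathcal W_\rho$ is invertible. Its inverse is holomorphic in $(t,\Lambda)$, and bounded uniformly in $(t,\Lambda)$ and $\rho\in[\rho_1,\rho_2]$.*

*Proof.* Write (3.2) as $\mathcal K=\mathcal K_0-\mathcal R$. For $t$ near $t^*$, the function $u\sqrt{z^2-4t_a}$ is holomorphic and nonzero on $|u|\le\rho_3$. So $\mathcal K_0$ is an isomorphism with uniformly bounded inverse.

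By (4.1), $\mathcal R$ maps $\mathcal W_{\rho_1}$ boundedly into bounded holomorphic functions on $|u|<\rho_3$. It therefore maps compactly into $\mathcal W_{\rho_2}$. Lemma 2 and the Fredholm alternative give invertibility on $\{t^*\}\times\mathcal L^*$ for $\rho=\rho_1$. Compactness of this set and the Neumann series extend it to a neighborhood. The identity $\mathcal K^{-1}=\mathcal K_0^{-1}(1+\mathcal R\mathcal K^{-1})$ covers the other values of $\rho$. ∎

### 4.2 The Hierarchy

From now on $\Lambda$ is $\theta L^t$ or $\theta(L^t)^{\rm re}$, with $0\le\theta\le1$. We do not yet know that $R(\Lambda)\ne0$, so we use the unnormalized moments

$$
M_n=\mathbb E\big[\mathbf 1_Je^{S_\Lambda}\,Y^{\otimes n}\big]\in(\mathcal W_\rho^0)^{\otimes n},\qquad M_0=R(\Lambda).
$$

Let $\varpi$ be the Gaussian density times $e^{S_\Lambda}$, and take $e_z$ on component $a$. Direct differentiation gives

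$$
\frac{g^2}{b\,\varpi}\sum_j\partial_{x_j}\big(e_z(x_j)\varpi\big)=\widehat\mu_a^{\,2}-z\widehat\mu_a+t_a+2\mu_a(e_zf_Y')+g\,(\mathcal D\mu)_a,
$$

where

$$
(\mathcal DY)_a=\frac{1-b}b\,Y_a\big(e_z'+e_z(\Lambda^{\rm d})'\big)
$$

and primes denote $x$–derivatives. Since $G_\tau^2-zG_\tau+\tau=0$, the right side equals $-\mathcal KY+\mathcal Q(Y\otimes Y)+g\mathcal D\mu$, with

$$
\mathcal Q(Y\otimes X)_a=\widehat Y_a\widehat X_a+2Y_a(e_zf_X').
$$

When the derivative acts on a further factor $Y(e_w)$, it produces $\frac{g^2}b\mathcal J\mu$, where

$$
(\mathcal JY)_{aa'}(z,w)=\delta_{aa'}Y_a(e_ze_w')=\delta_{aa'}\,\partial_w\frac{\widehat Y_a(z)-\widehat Y_a(w)}{z-w}.
$$

Integration by parts now gives, for $n\ge1$,

$$
\begin{aligned}
\mathcal K_1M_n={}&\mathcal Q_{12}M_{n+1}+g\,\mathcal D_1M_n+g\,\mathcal D\sigma_t\otimes M_{n-1}\\
&+\frac{g^2}b\sum_{i=2}^n\Big(\mathcal J_{1i}M_{n-1}+(\mathcal J\sigma_t)_{1i}M_{n-2}\Big)+B_n.
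\end{aligned}\tag{4.2}
$$

The subscripts on the operators indicate slots. In particular, $\mathcal J_{1i}$ acts on slot $i-1$ of $M_{n-1}$ and places its two outputs in slots $1$ and $i$. The term $B_n$ collects the boundary terms at $x_j=\pm r_a$.

The operator $\mathcal Q$ is bounded, by (4.1) and because $\|\cdot\|_\rho$ is submultiplicative. For the other operators we use

$$
\partial_z=-\frac2{r_a}\frac{u^2}{1-u^2}\,\partial_u,\qquad
\frac{u^m-v^m}{z(u)-z(v)}=-\frac2{r_a}\frac{uv}{1-uv}\sum_{i+j=m-1}u^iv^j.
$$

These formulae and (4.1) give

$$
\|\mathcal Du^m\|_\rho\le Cm\rho^m,\qquad\|\mathcal Ju^m\|_\rho\le Cm^2\rho^m.\tag{4.3}
$$

In particular $\mathcal D\sigma_t$ and $\mathcal J\sigma_t$ are bounded, since $G_{t_a}$ is holomorphic on $|u|\le\rho_3$.

Consider a monomial with degrees $m_i$ in the various slots, and total degree $d$. By (4.3), the whole sum $\sum_i\mathcal J_{1i}$ increases its norm by a factor of at most $C\sum_im_i^2\le Cd^2$. No additional factor of $n$ appears, and this is what leads to the growth $p!$ in Theorem 1. Powers of $d$ are absorbed by decreasing the radius:

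$$
d^{\,k}(\rho-\eta)^d\le C\eta^{-k}\rho^d,\qquad k=1,2.
$$

### 4.3 Iteration

Apply $\mathcal K^{-1}$ to the first slot of (4.2). For the sequence $\mathbf M=(M_n)_{n\ge1}$ we obtain

$$
\mathbf M=\mathcal T\mathbf M+M_0\,\mathbf m+\mathbf e,\qquad
\mathbf m=\Big(g\,\mathcal K^{-1}\mathcal D\sigma_t,\ \frac{g^2}b\mathcal K_1^{-1}\mathcal J\sigma_t,\ 0,\dots\Big).\tag{4.4}
$$

Here $\mathbf e=(\mathcal K_1^{-1}B_n)_n$, and $\mathcal T$ contains all the remaining terms. Both $\mathcal T$ and $\mathbf m$ make sense for independent complex values of $g$ and $t$. They are polynomial in $g$ and holomorphic in $(t,\Lambda)$.

Put $\|\mathbf X\|_{\rho,q}=\max_{1\le n\le q}\delta^{-n}\|X_n\|_\rho$. For $\rho_1\le\rho-\eta<\rho\le\rho_2$, the estimates above give

$$
\|\mathcal T\mathbf X\|_{\rho-\eta,q}\le C_1\Big(\delta+\frac{|g|}\eta+\frac{|g|}\delta+\frac{|g|^2}{\delta\eta^2}+\frac{q|g|^2}{\delta^2}\Big)\|\mathbf X\|_{\rho,q+1}.
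$$

The constant $C_1$ is independent of $\delta,\eta,q$, and it remains valid when $\epsilon$ is decreased. Fix $\delta=1/(4C_1)$.

Given an integer $K\ge1$, take $\eta=(\rho_2-\rho_1)/K$ and $q\le K+2$. The prefactor is then at most $1/2$ whenever $|g|\le\kappa/K$, for a small constant $\kappa$ independent of $K$. Consequently,

$$
\|\mathcal T^j\mathbf X\|_{\rho_1,2}\le2^{-j}\|\mathbf X\|_{\rho_2,j+2}\qquad\text{for }j\le K,\quad|g|\le\kappa/K.\tag{4.5}
$$

We return to $g>0$ and $t_a=gN_a$. The normalized absolute value of $\mathbf 1_J\varpi$ is a probability measure of the form treated in appendix A.1, with

$$
w=\Lambda^{\rm re},\qquad v=\frac{x^2}2+2\sigma_t\big(\Lambda^{\rm re}(x,\cdot)\big)-\frac gb(\Lambda^{\rm re})^{\rm d}.
$$

At $t=t^*$ and $g=0$, its kernel is (3.1) and its effective potential is the Gaussian one. So Lemma 6 of the appendix applies, uniformly in $\theta$ by compactness.

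The norm $\|\cdot\|_{\rho_2}$ is bounded and weakly continuous on sets of measures on $J$ with bounded total variation. Thus $\|Y\|_{\rho_2}\le C_0$ always, for some $C_0\ge\delta$. After decreasing $\epsilon$, the event $\|Y\|_{\rho_2}>\delta$ has probability at most $e^{-c/g^2}$. The one–particle densities at $\pm r_a$ are at most $e^{-c/g}$. Hence

$$
\|M_n\|_{\rho_2}\le\big(\delta^n+C_0^ne^{-c/g^2}\big)R(\Lambda^{\rm re}),\qquad\|B_n\|_{\rho_2}\le C\,C_0^ne^{-c/g}R(\Lambda^{\rm re}).
$$

Decrease $\kappa$ so that $\kappa\log(C_0/\delta)\le c/2$, and choose

$$
K=\lfloor\kappa/g\rfloor.
$$

Then $\|\mathbf M\|_{\rho_2,K+2}\le CR(\Lambda^{\rm re})$ and $\|\mathbf e\|_{\rho_2,K+2}\le Ce^{-c/(2g)}R(\Lambda^{\rm re})$. Iterating (4.4) gives

$$
\mathbf M=M_0\sum_{j<K}\mathcal T^j\mathbf m+\sum_{j<K}\mathcal T^j\mathbf e+\mathcal T^K\mathbf M.
$$

By (4.5), with a new constant $c$,

$$
\Big\|\mathbf M-R(\Lambda)\sum_{j<K}\mathcal T^j\mathbf m\Big\|_{\rho_1,2}\le Ce^{-c/g}R(\Lambda^{\rm re}).\tag{4.6}
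$$

### 4.4 Proof of Theorem 1

Let $L$ be $L^t$ or $(L^t)^{\rm re}$. With $\mathcal T$ and $\mathbf m$ evaluated at $\Lambda=\theta L$, define

$$
\varphi_j(\theta)=\frac b{g^2}(\mathcal T^j\mathbf m)_2(L)+\frac{1-b}g(\mathcal T^j\mathbf m)_1(L^{\rm d}).
$$

The $n$–th component of $\mathbf m$ is divisible by $g^n$, and (4.2) shows that $\mathcal T$ preserves this property. So $\varphi_j$ is a polynomial in $g$. Estimate (4.5) with $K=j+1$ and the maximum principle give

$$
|\varphi_j|\le\omega_j:=C(j+1)^22^{-j}\qquad\text{for }|g|\le\frac\kappa{j+1}.\tag{4.7}
$$

Now take $K=\lfloor\kappa/g\rfloor$ again. We have $\partial_\theta R(\theta L)=bg^{-2}M_2(L)+(1-b)g^{-1}M_1(L^{\rm d})$. Therefore (4.6) implies

$$
\partial_\theta R(\theta L)=R(\theta L)\sum_{j<K}\varphi_j(\theta)+O(e^{-c/g})\,R(\theta L^{\rm re}),\tag{4.8}
$$

and the sum is bounded by (4.7).

We use (4.8) twice. For $L=(L^t)^{\rm re}$, it says that the positive function $R(\theta L)$ has bounded logarithmic derivative. Hence $R(\theta(L^t)^{\rm re})\le C$. For $L=L^t$, it is then a linear equation with a bounded coefficient and an exponentially small source. Since $R(0)=1-O(e^{-c/g})$, its solution is

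$$
R(L^t)=\exp\Big(\sum_{j<K}\Phi_j(g,t)+O(e^{-c/g})\Big),\qquad\Phi_j=\int_0^1\varphi_j\,d\theta.\tag{4.9}
$$

The exponent is bounded, so the whole bracket in (3.5) has the same form.

The $\Phi_j$ are holomorphic in $t\in\mathbb D$ and obey (4.7). Write $\Phi_j=\sum_k\Phi_{j,k}(t)g^k$, and define

$$
\mathcal F_k(t)=\sum_{j\ge0}\Phi_{j,k}(t),\qquad k\ge0.
$$

By Cauchy's estimate, this series converges uniformly, and

$$
|\mathcal F_k|\le\kappa^{-k}\sum_j\omega_j(j+1)^k\le C^{k+1}k!.
$$

It remains to bound the remainder. Let $\Phi_j^{<p}$ be the part of $\Phi_j$ of degree less than $p$, and put $\xi_j=g(j+1)/\kappa$. If $j<K$, then $\xi_j\le1$, and the Schwarz lemma gives $|\Phi_j-\Phi_j^{<p}|\le(p+1)\omega_j\xi_j^p$. If $j\ge K$, then $\xi_j>1$, and Cauchy's estimate gives $|\Phi_j^{<p}|\le p\,\omega_j\xi_j^p$. Hence

$$
\Big|\sum_{j<K}\Phi_j-\sum_{k=0}^{p-1}g^k\mathcal F_k\Big|\le(p+1)\Big(\frac g\kappa\Big)^p\sum_j\omega_j(j+1)^p\le C^{p+1}p!\,g^p.
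$$

Since also $e^{-c/g}\le p!\,(g/c)^p$, this proves (2.5).

Finally, if $b=1$, then $\mathcal D=0$ and $\mathcal F_{-1}=0$. In that case $\mathcal T$, $\mathbf m$ and the $\Phi_j$ depend only on $g^2$, so the odd coefficients vanish. ∎

## 5. Multi–Instanton Amplitudes

### 5.1 General Formulae

Take a regular background with one filled cut, so that $t^*=(\tau,0,\dots,0)$, and let $g=\tau/N$. We may assume $\epsilon<\tau$. For $\ell=(\ell_2,\dots,\ell_s)$ and $|\ell|=\sum_a\ell_a$, set

$$
Z^{(\ell)}=\frac{Z(N-|\ell|,\ell_2,\dots,\ell_s)}{Z(N,0,\dots,0)},\qquad\partial_\ell=\sum_{a\ge2}\ell_a(\partial_{t_a}-\partial_{t_1}).
$$

**Theorem 5.** *Under the assumptions of Theorem 1, let $g\le g_0$, $g|\ell|\le\epsilon/2$ and $p\ge1$. Then, with constants independent of $g$, $\ell$ and $p$,*

$$
Z^{(\ell)}=\frac{Z^{\rm G}_{N-|\ell|}}{Z^{\rm G}_N}\prod_{a\ge2}Z^{\rm G}_{\ell_a}\cdot\exp\Big(\sum_{m=-1}^{p-1}g^mP_m(\ell)+O\big(C^pg^p(|\ell|+p)^{p+2}\big)\Big),\tag{5.1}
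$$

*where*

$$
P_m(\ell)=\sum_{k=-2}^{m-1}\frac{\partial_\ell^{\,m-k}\mathcal F_k(t^*)}{(m-k)!}
$$

*is a polynomial in $\ell$ of degree at most $m+2$.*

*Proof.* Apply (2.5) to the numerator and the denominator. Expand each $\mathcal F_k$ about $t^*$ through degree $p-k-1$. The evaluation point lies in the polydisc of half the radius, so the Taylor remainder is at most $2\sup|\mathcal F_k|\,(g|\ell|/\epsilon)^{p-k}$. Multiply by $g^k$, sum over $k$, and use $k!\le p^k$ for $0\le k\le p$. ∎

For $\beta=2$, the Gaussian factor of the filled cut can be absorbed into the exponent. Let

$$
F_0^{\rm G}(t)=\frac{t^2}2\Big(\log t-\frac32\Big),\qquad F_1^{\rm G}(t)=-\frac1{12}\log t,\qquad F_h^{\rm G}(t)=\frac{B_{2h}\,t^{2-2h}}{2h(2h-2)}\quad(h\ge2),
$$

where the $B_{2h}$ are the Bernoulli numbers. The asymptotic expansion of the Barnes function, with its standard error bound (see [16]), states that for $n,p\ge1$

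$$
\log Z_n^{\rm G}=\sum_{2h-2<p}g^{2h-2}F_h^{\rm G}(gn)+\frac{\log g}{12}+\zeta'(-1)+O\big(C^pp!\,n^{-p}\big).\tag{5.2}
$$

When all $t_a>0$, equations (2.5) and (5.2) identify the genus $h$ free energy of the multi–cut model as

$$
F_h(t)=\sum_aF_h^{\rm G}(t_a)+\mathcal F_{2h-2}(t),\tag{5.3}
$$

up to a $t$–independent term at genus one. The regularized free energies of [1] are thus $\widehat F_h=F_h^{\rm G}(t_1)+\mathcal F_{2h-2}$.

If we apply (5.2) only to the filled cut, where $n\ge N/2$, Theorem 1 gives

$$
Z^{(\ell)}=\prod_{a\ge2}\frac{g^{\ell_a^2/2}G_2(\ell_a+1)}{(2\pi)^{\ell_a/2}}\cdot\exp\Big(\sum_{2h-2<p}g^{2h-2}\big[\widehat F_h(\tau-g|\ell|,g\ell)-\widehat F_h(\tau,0)\big]+O(C^pp!\,g^p)\Big),\tag{5.4}
$$

uniformly for $g|\ell|\le\epsilon/2$. This proves the prescription of [1], with an error that does not grow with $\ell$.

### 5.2 The Instanton Gas and Large Genus

Take $\beta=2$, one empty cut and $\ell\ge1$. Expanding (5.4) with $p=2$ gives

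$$
Z^{(\ell)}=\frac{g^{\ell^2/2}}{(2\pi)^{\ell/2}}G_2(\ell+1)\,\hat q^{\,\ell^2/2}e^{-\ell\widehat A/g}\exp\Big(-g\ell\,\partial\widehat F_1-\frac{g\ell^3}6\partial^3\widehat F_0+O(g^2\ell^4)\Big).\tag{5.5}
$$

Formula (1.1) follows, with error $O(g^2\ell^6)$ as long as $g\ell^3$ is bounded. It is therefore asymptotically exact for $\ell=o(N^{1/3})$. If instead $g\ell^3\to\lambda>0$, the last factor in (5.5) tends to $\exp(-\lambda\,\partial^3\widehat F_0/6)$, and (1.1) retains only its linearization. The exponentiated form (5.5) remains asymptotically exact for $\ell=o(N^{1/2})$.

The ultra–dilute scaling found in [1] extends to all $\beta$. Stirling's formula and (2.4) give

$$
\frac{Z_n^{\rm G}}{Z_{n-1}^{\rm G}}\sim\frac{(g/b)^{1-b}}{\Gamma(b)\sqrt{gn}}\;e^{bn(\log(gn)-1)}.
$$

At fixed $\ell$, Theorem 5 then yields

$$
Z^{(\ell)}\sim c_\ell\prod_{a\ge2}g^{\,[b\ell_a^2-(1-b)\ell_a]/2}\,e^{-\ell_aA_a/g},\qquad c_\ell\ne0,
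$$

with $A_a=(\partial_{t_1}-\partial_{t_a})\mathcal F_{-2}(t^*)+b\tau(\log\tau-1)$.

Theorem 1 also bears on the large–order behavior of multi–cut free energies, a question raised in [1]. Let $\beta=2$, and let $t\in\mathbb D$ have positive entries, the smallest being $t_{\min}$. Equation (5.3) is the conifold gap, and its regular part is bounded by $C^{2h-1}(2h-2)!$ with $C$ independent of $t_{\min}$. Since $|B_{2h}|\ge2(2h)!/(2\pi)^{2h}$, we get

$$
F_h(t)=\frac{B_{2h}}{2h(2h-2)}\Big(\sum_at_a^{2-2h}\Big)\Big(1+O\big((2\pi Ct_{\min})^{2h-2}\big)\Big),\qquad h\ge2.
$$

When $2\pi Ct_{\min}<1$, the smallest cut thus determines the large–genus asymptotics, up to a relative error exponentially small in $h$.

### 5.3 Examples

*The cubic model.* Let $V=-z+z^3/3$, with $\tau>0$ below its critical value. The spectral curve is $y=(z-x_0)\sqrt{(z-x_1)(z-x_2)}$ with $x_0<x_1<x_2$, and $x_0$ is a maximum of $U$ along the real axis. Let $\mathcal C_2$ be the steepest–descent contour which crosses the real axis at $x_0$. Let $\mathcal C_1$ come from infinity closely alongside the upper half of $\mathcal C_2$, join the real axis just to the right of $x_0$, and continue to $+\infty$. Since $U(x_0)>U_1$, conditions (C1)–(C3) hold. So (5.4) applies to the main example of [1].

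*Backgrounds with no filled cut.* We may take $t^*=0$, with the $\Sigma_a$ at distinct nondegenerate critical points of $V$. This is the setting of Dijkgraaf and Vafa [17]. For contours as in section 2.1, Theorem 1 expands the convergent integral for all ranks with $gN_a<\epsilon$, whatever their ratios.

*Optimality of the factorial.* Take $V=x^2/2+x^4$ on the real line, with $t^*=0$ and $N_1=1$. Then

$$
Z/Z_1^{\rm G}\sim\sum_m\frac{(4m-1)!!}{m!}\Big(-\frac gb\Big)^m,
$$

and these coefficients grow at least like $c^mm!$. Suppose that $|\mathcal F_k|\le C^{k+1}(k!)^\alpha$ on a disc, for some $0\le\alpha<1$. The coefficients of $\sum_kg^k\mathcal F_k(g)$, and those of its exponential, would then obey a bound of the same type. This is a contradiction, so the power of $k!$ in Theorem 1 cannot be lowered in general.

## 6. Conclusions and Outlook

Near a regular background, the multi–instanton expansion and the multi–cut genus expansion are two regimes of the single estimate (2.5). All the singular behavior at a closing cut is contained in the exact Gaussian factor. What remains has holomorphic coefficients and a uniform factorial remainder, for every $\beta>0$.

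Our constants depend on the background. We have not controlled them as a saddle approaches the endpoint of a cut, so the double–scaling limit and the Painlevé I statements of [1] lie outside Theorem 1. The theorem also shows that the Borel transform of $\sum_{k\ge0}g^k\mathcal F_k(t)$ converges in a disc which does not shrink when a cut closes. We have not addressed its continuation beyond that disc. It would be interesting to carry out this continuation uniformly in the instanton number.

## Appendix A. Concentration Estimates

These are the usual large deviation arguments for log–gases [18, 7]. We give them in a form which allows some of the $N_a$ to stay bounded.

### A.1 Compact Intervals

Let $X$ be a disjoint union of compact intervals $X_a$, each containing $I_a$ in its interior. Let $v$ on $X$ and $w$ on $X\times X$ be real and continuous, with $w$ symmetric. Put $\mathsf k=\delta_{aa'}\log|x-x'|+w$. Let $\mathbb P$ be the probability measure on $\prod_aX_a^{N_a}$ with density proportional to

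$$
\exp\Big(b\sum_{i\ne j}\mathsf k(x_i,x_j)-\frac bg\sum_jv(x_j)\Big).\tag{A.1}
$$

As before, $t_a=gN_a$ and $\mu=g\sum_j\delta_{x_j}$. We abbreviate $\sigma^*=\sigma_{t^*}$.

**Lemma 6.** *Let $(v_0,w_0)$ be such that $\mathsf k_0$ is strictly negative definite in the sense of section 3.1. Suppose that $W_0=v_0-2\int\mathsf k_0\,d\sigma^*$ equals a constant $W_a$ on $I_a$ and is larger on $X_a\setminus I_a$. Let $\mathcal O$ be a weakly open neighborhood of $\sigma^*$, and let $F\subset X\setminus\bigsqcup I_a$ be compact.*

*Then there are $\varepsilon,c>0$ such that, whenever $g$, $|t-t^*|$, $\|v-v_0\|_\infty$ and $\|w-w_0\|_\infty$ are less than $\varepsilon$,*

1. $\mathbb P(\mu\notin\mathcal O)\le e^{-c/g^2}$;
2. *the marginal density of each $x_j$ is at most $e^{-c/g}$ on $F$.*

*Proof.* Let $\mathcal I(m)=m(v_0)-\iint\mathsf k_0\,dm\,dm$. If $m\ne\sigma^*$ is a nonnegative measure with masses $t^*$ and finite energy, then

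$$
\mathcal I(m)-\mathcal I(\sigma^*)=\int W_0\,d(m-\sigma^*)-\iint\mathsf k_0\,d(m-\sigma^*)^{\otimes2}>0.
$$

Replacing $\mathsf k_0$ by $\max(\mathsf k_0,-M)$ gives weakly continuous functionals $\mathcal I_M$ which increase to $\mathcal I$. By compactness, there are $M$ and $c_1>0$ such that $\mathcal I_M(m)>\mathcal I(\sigma^*)+c_1$ for all $m\notin\mathcal O$ with masses close enough to $t^*$.

The diagonal terms of the truncated kernel and the volume of the domain contribute $e^{O(1/g)}$. So the integral of (A.1) over $\{\mu\notin\mathcal O\}$ is at most

$$
\exp\big(-bg^{-2}[\mathcal I(\sigma^*)+c_1-o(1)]\big),
$$

where $o(1)\to0$ as $\varepsilon\to0$.

For the full integral, apply Jensen's inequality with independent particles. Use the law $\sigma_{t_a^*}/t_a^*$ on filled components and the uniform law on empty ones. The entropy is $O(1/g)$, and the empty components contribute $O(\varepsilon)$ to the energy. This gives the lower bound $\exp\big(-bg^{-2}[\mathcal I(\sigma^*)+o(1)]\big)$ and proves the first claim.

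For the second claim, let $x_j\in X_a$ and $\mu'=\mu-g\delta_{x_j}$. Given the other particles, the density of $x_j$ is proportional to $e^{-bW/g}$, where $W=v-2\int\mathsf k\,d\mu'$. Choose $c_2>0$ such that $W_0>W_a+4c_2$ on $F\cap X_a$. Choose an interval $B\subset X_a$ around $0$ on which $W_0<W_a+c_2$.

As a function of $m$, the minimum of $v_0-2\int\mathsf k_0\,dm$ over $F\cap X_a$ is weakly lower semicontinuous, and its mean over $B$ is weakly continuous. Hence there is a neighborhood $\mathcal O'$ of $\sigma^*$ with the following property. For $\mu'\in\mathcal O'$ and small $\varepsilon$, we have $W\ge W_a+3c_2$ on $F\cap X_a$, while the mean of $W$ over $B$ is at most $W_a+2c_2$.

By Jensen's inequality, the conditional density on $F$ is then at most $|B|^{-1}e^{-bc_2/g}$. For arbitrary $\mu'$, the same argument bounds it by $e^{C/g}$. The first claim gives $\mathbb P(\mu'\notin\mathcal O')\le e^{-c/g^2}$, and averaging over the other particles completes the proof. ∎

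### A.2 The Tails of the Contours

Consider the probability measure proportional to $|\Omega|$ on the contours $\gamma^t$ of section 3.3. Given the other eigenvalues, the density of $\lambda_j$ with respect to arclength is proportional to

$$
e^{-b\operatorname{Re}V(z)/g}\prod_{i\ne j}|z-\lambda_i|^{2b}.
$$

The mean of $\log|z-\lambda|$ over the arc $\gamma_a^t(J_a)$ is at least $\log(1+|\lambda|)-C$, uniformly in $\lambda$ and $t$. There are at most $C/g$ eigenvalues. By Jensen's inequality, the normalizing integral is therefore at least $e^{-C/g}\prod_{i\ne j}(1+|\lambda_i|)^{2b}$. Using $|z-\lambda|\le(1+|z|)(1+|\lambda|)$ and (C3), we obtain

$$
\mathbb P(|\lambda_j|>r)\le e^{C/g}\int_{|z|>r}(1+|z|)^{C/g}e^{-b\operatorname{Re}V(z)/g}\,|dz|\le e^{-1/g}
$$

for a sufficiently large fixed $r$.

We may thus condition on all parameters lying in fixed compact intervals $X_a\supset J_a$. The resulting measure has the form (A.1), with

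$$
w=\operatorname{Re}L^{\gamma^t},\qquad v=\operatorname{Re}V\circ\gamma^t-\frac gb\log|(\gamma^t)'|.
$$

As $t\to t^*$ and $g\to0$, these functions converge uniformly. The limit has $\mathsf k_0=\log|\gamma(x)-\gamma(x')|$ and $W_0=U\circ\gamma$. By (C2) and the positivity of the logarithmic energy, Lemma 6 applies with $F=\overline{X\setminus J}$. A union bound over the particles shows that the probability that some $x_j$ lies outside $J$ is $O(e^{-c/g})$.

## References

[1] M. Mariño, R. Schiappa and M. Weiss, *Multi–instantons and multi–cuts*, arXiv:0809.2619.

[2] D. S. Eniceicu, R. Mahajan, C. Murdia and A. Sen, *Multi–instantons in minimal string theory and in matrix integrals*, arXiv:2206.13531.

[3] B. Eynard, *Universal distribution of random matrix eigenvalues near the "birth of a cut" transition*, arXiv:math-ph/0605064.

[4] T. Claeys, *The birth of a cut in unitary random matrix ensembles*, arXiv:0711.2609.

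[5] M. Bertola and S. Y. Lee, *First colonization of a spectral outpost in random matrix theory*, arXiv:0711.3625.

[6] M. Bertola, S. Y. Lee and M. Y. Mo, *Mesoscopic colonization of a spectral band*, arXiv:0904.1171.

[7] G. Borot and A. Guionnet, *Asymptotic expansion of β matrix models in the multi–cut regime*, arXiv:1303.1045.

[8] A. Guionnet, K. Kozlowski and A. Little, *Asymptotic expansion of the partition function for β–ensembles with complex potentials*, arXiv:2411.10610.

[9] N. Iorgov, K. Iwaki, O. Lisovyy and Yu. Zhuravlov, *Many–faced Painlevé I: irregular conformal blocks, topological recursion, and holomorphic anomaly approaches*, arXiv:2505.16803.

[10] J. Chen, L. Chen, B. Fang and Z. Zong, *Conifold gap theorem for topological recursion*, arXiv:2608.11960; see also *Conifold factorization in topological recursion and Gromov–Witten theory*, arXiv:2610.01557.

[11] M. Shcherbina, *Change of variables as a method to study general β–models: bulk universality*, arXiv:1310.7835.

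[12] F. Bekerman, A. Figalli and A. Guionnet, *Transport maps for β–matrix models and universality*, arXiv:1311.2315.

[13] F. Bekerman, *Transport maps for β–matrix models in the multi–cut regime*, arXiv:1512.00302.

[14] G. Borot, A. Guionnet and K. Kozlowski, *Large–N asymptotic expansion for mean field models with Coulomb gas interaction*, arXiv:1312.6664.

[15] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[16] G. Nemes, *Error bounds and exponential improvement for the asymptotic expansion of the Barnes G–function*, Proc. R. Soc. A **470** (2014) 20140534.

[17] R. Dijkgraaf and C. Vafa, *Matrix models, topological strings, and supersymmetric gauge theories*, arXiv:hep-th/0206255.

[18] G. Ben Arous and A. Guionnet, *Large deviations for Wigner's law and Voiculescu's non–commutative entropy*, Probab. Theory Related Fields **108** (1997) 517–542.
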